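# A short proof of the equivalence theorem for inexact outer approximation in convex MINLP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Vicente corrected the cuts of outer approximation for convex mixed integer nonlinear programming (MINLP) to account for inexactly solved subproblems. They proved that, under certain bounds on the residuals, the corrected master problem has the same optimal value as a perturbed form of the MINLP. We prove this theorem by one sign comparison and one weighted sum of cuts. The setting is theirs: the integer variables are bounded, subproblem feasibility is classified exactly, approximate solutions are feasible in their subproblems, and multipliers are nonnegative. Their residual bounds are needed only relative to one optimal assignment of the perturbed problem. The corresponding theorem for generalized Benders decomposition and the finiteness of both algorithms follow with no further estimates.

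**Keywords:** Convex MINLP, outer approximation, generalized Benders decomposition, inexact KKT conditions, finite termination.

## 1 Introduction

Two classical methods for convex MINLP alternate between a nonlinear programming (NLP) subproblem and a mixed integer linear master problem. Generalized Benders decomposition (GBD) is due to Geoffrion [5], who built on Benders [1]. Outer approximation (OA) was introduced by Duran and Grossmann [3] and developed by Fletcher and Leyffer [4] and Bonami et al. [2]. Quesada and Grossmann [8] linked the two methods by deriving the GBD cuts from the OA cuts.

Li and Vicente [6] allowed the subproblems to be solved inexactly and moved the residuals of the Karush–Kuhn–Tucker (KKT) conditions into the cuts. Their main result [6, Theorem 2.1] says that, for suitably bounded residuals, the optimal value of the resulting OA master problem is the best objective value returned by the subproblems. Their proof, modeled on [2], is the only one known to us. It analyzes the master problem at every discrete assignment and validates the families of corrected cuts through separate chains of estimates. More recently, Tamm and Kronqvist [9] studied the cycling that inexact solutions can cause in OA. They proposed extended cutting planes as a remedy, in place of corrected cuts.

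The proof given here rests on two observations. First, each inexact cut is an exact cut $L\le 0$ rewritten as $L\le E$, and all the residual bounds have the same consequence, namely $|E|\le |L|$ at the point under test. One sign comparison therefore replaces the separate estimates, and only one point has to be tested. Second, the multiplier-weighted sum of the cuts from a subproblem does not contain the continuous variables. It can thus be evaluated at the linearization point, where all gradient terms vanish. This sum gives the lower bound, excludes infeasible assignments, prevents cycling, and is the GBD cut.

The tools are classical. Weighting cuts by multipliers is the idea of [8] and is used several times in [6]. For exactly solved conic subproblems, Lubin et al. [7, Lemmas 2 and 3] give similarly brief arguments based on dual certificates. Testing only an optimal point is also customary in the exact theory (see, for instance, Wei, Liu, and Zeng [10, Theorem 3.1]). Those exact results do not cover corrected cuts, which may remove feasible points of the MINLP. Our contribution is the shorter argument in the inexact case and the weaker hypothesis that comes with it. No result from these papers is used in the proofs.

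We keep the formulation of [6],

$$
P:\qquad \min\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0,\quad x\in X\cap\mathbb Z^{n_d},\quad y\in Y .
$$

Here $X\subset\mathbb R^{n_d}$ is a bounded polyhedron and $Y\subset\mathbb R^{n_c}$ is a polyhedron, whose defining inequalities are counted among those of $g=(g_1,\dots,g_m)$. The functions $f$ and $g_i$ are convex and continuously differentiable on a convex set containing $X\times Y$ and the points $(x^l,y^l)$ below.

List the finitely many discrete assignments as $x^l$, $l\in T\cup S$, where $l\in T$ if

$$
\mathrm{NLP}(x^l):\qquad \min_y\ f(x^l,y)\quad\text{s.t.}\quad g(x^l,y)\le 0
$$

is feasible and $l\in S$ otherwise. For $l\in S$ one turns to

$$
\mathrm{NLPF}(x^l):\qquad \min_{y,u}\ u\quad\text{s.t.}\quad g_i(x^l,y)\le u,\quad i=1,\dots,m .
$$

A superscript $l$ on $f$, $g_i$, or their gradients means evaluation at $(x^l,y^l)$, and $\|\cdot\|$ is the Euclidean norm.

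For $l\in T$, the solver returns a feasible point $y^l$ of $\mathrm{NLP}(x^l)$ and multipliers $\lambda^l\ge0$. The residuals are

$$
r^l=\nabla_y f^l+\sum_{i=1}^m\lambda_i^l\nabla_y g_i^l, \tag{1}
$$

$$
s_i^l=\lambda_i^l g_i^l,\qquad i=1,\dots,m. \tag{2}
$$

For $l\in S$, it returns a feasible point $(y^l,u^l)$ of $\mathrm{NLPF}(x^l)$ and multipliers $\mu^l\ge 0$. The residuals are

$$
v^l=\sum_{i=1}^m\mu_i^l\nabla_y g_i^l, \tag{3}
$$

$$
w^l=1-\sum_{i=1}^m\mu_i^l, \tag{4}
$$

$$
z_i^l=\mu_i^l(g_i^l-u^l),\qquad i=1,\dots,m, \tag{5}
$$

and one requires $w^l<1$. Note that $u^l>0$, since otherwise $y^l$ would be feasible for $\mathrm{NLP}(x^l)$.

We call all of the above the *standing conditions*. They are those of [6]. When $P$ is feasible, $T$ is nonempty and the perturbed problem is

$$
\mathcal P:\qquad f^*=\min_{l\in T}\ f^l. \tag{6}
$$

Section 2 proves the equivalence theorem and deduces the finiteness of inexact OA. Section 3 carries both results over to GBD, and Section 4 closes with some remarks.

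## 2 Inexact outer approximation

### 2.1 Equivalence of the perturbed problem and the OA master problem

Denote the linearizations at $(x^l,y^l)$ by

$$
F^l(x,y)=f^l+(\nabla f^l)^\top\begin{pmatrix}x-x^l\\ y-y^l\end{pmatrix},\qquad
G_i^l(x,y)=g_i^l+(\nabla g_i^l)^\top\begin{pmatrix}x-x^l\\ y-y^l\end{pmatrix}.
$$

The master problem $\mathcal P^{\mathrm{OA}}$ of [6] minimizes $\alpha$ over $x\in X\cap\mathbb Z^{n_d}$, $y\in Y$, $\alpha\in\mathbb R$, subject to the following cuts, where $i=1,\dots,m$. We write each with its exact part on the left and its correction on the right:

$$
\begin{aligned}
l\in T:&\qquad F^l(x,y)-\alpha\le (r^l)^\top(y-y^l), &\qquad G_i^l(x,y)&\le t_i^l,\\[1mm]
l\in S:&\qquad F^l(x,y)-\alpha\le 0, &\qquad G_i^l(x,y)&\le \frac{(v^l)^\top(y-y^l)}{1-w^l}+a_i^l .
\end{aligned}
$$

The constants are

$$
t_i^l=\frac{s_i^l}{\lambda_i^l}\ \text{ if }\lambda_i^l>0,\qquad t_i^l=0\ \text{ otherwise}, \tag{7}
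$$

$$
a_i^l=\frac{z_i^l}{\mu_i^l}-\frac{w^lu^l}{m_0^l\,\mu_i^l}\ \text{ if }\mu_i^l>0,\qquad a_i^l=0\ \text{ otherwise}. \tag{8}
$$

Here $m_0^l$ counts the positive entries of $\mu^l$, and $m_0^l\ge1$ because $w^l<1$.

We state the residual bounds of [6] relative to a given index $j\in T$. In [6] they are imposed for every $j\in T$.

**Assumption 2.1 (at $j$).** *For each $l\in T\setminus\{j\}$ there are $\tau,\sigma_1,\dots,\sigma_m\in[0,1]$ such that*

$$
\|r^l\|\,\|y^j-y^l\|\le-\tau\,[F^l(x^j,y^j)-f^j], \tag{9}
$$

$$
|s_i^l|\le-\sigma_i\lambda_i^l\,G_i^l(x^j,y^j),\qquad i=1,\dots,m. \tag{10}
$$

In [6], inequality (9) appears divided by $\|y^j-y^l\|$. The form above holds trivially when $y^j=y^l$.

**Assumption 2.2 (at $j$).** *For each $l\in S$ and each $i$ there is $\beta_i\in[0,1]$ such that*

$$
\frac{\|v^l\|\,\|y^j-y^l\|}{1-w^l}+\frac{|z_i^l|}{\mu_i^l}+\frac{u^l|w^l|}{m_0^l\,\mu_i^l}\le-\beta_i\,G_i^l(x^j,y^j), \tag{11}
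$$

*where the second and third terms on the left are omitted if $\mu_i^l=0$.*

The following statement contains [6, Theorem 2.1].

**Theorem 2.1.** *Under the standing conditions, let $P$ be feasible and let Assumptions 2.1 and 2.2 hold at one minimizer $j$ of (6). Then $(x^j,y^j,f^j)$ solves $\mathcal P^{\mathrm{OA}}$. In particular, the optimal values of $\mathcal P^{\mathrm{OA}}$ and $\mathcal P$ coincide.*

**Proof.** **Part I. The point $(x^j,y^j,f^j)$ satisfies every cut.**

Let $L$ and $E$ be the left and right sides, at this point, of a cut with index $l$. Convexity gives $F^l(x^j,y^j)\le f^j$ and $G_i^l(x^j,y^j)\le g_i^j\le0$, so $L\le0$. Hence $L\le E$ follows once we know that

$$
|E|\le|L|.
$$

We may suppose $E\ne0$. If $l=j$, this leaves only $E=t_i^j=g_i^j=L$, by (2) and (7). If $l\ne j$, the triangle and Cauchy–Schwarz inequalities bound $|E|$ by the left side of the matching inequality: (9), or (10) divided by $\lambda_i^l>0$, or (11). The right side of that inequality is $|L|$ times a number in $[0,1]$.

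**Part II. If $(x^l,y,\alpha)$ satisfies the cuts with index $l$, then $l\in T$ and $\alpha\ge f^l$.**

Add these $m+1$ cuts, objective cut first, with weights $(1,\lambda^l)$ if $l\in T$ and $(0,\mu^l)$ if $l\in S$. The variable $y$ cancels: its coefficient on both sides is $r^l$ in the first case, by (1), and $v^l$ in the second, by (3) and (4). We may therefore put $y=y^l$ in the sum, which becomes

$$
f^l-\alpha+\sum_{i}\lambda_i^l(g_i^l-t_i^l)\le0\quad(l\in T),\qquad\qquad \sum_i\mu_i^l(g_i^l-a_i^l)\le 0\quad(l\in S).
$$

The first inequality says $\alpha\ge f^l$, since every summand vanishes by (2) and (7). The second is impossible, since (5), (8), and (4) give

$$
\sum_i\mu_i^l(g_i^l-a_i^l)=\sum_{i:\,\mu_i^l>0}\Big(\mu_i^l+\frac{w^l}{m_0^l}\Big)u^l=u^l>0 .
$$

By Part II, every feasible point of $\mathcal P^{\mathrm{OA}}$ has $\alpha\ge f^*$. By Part I, the value $f^j=f^*$ is attained. ∎

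**Remark 2.1.** Part II uses neither convexity nor the residual bounds, and Part I does not use the minimality of $j$. So, whenever the assumptions hold at some $j\in T$, the master problem with $x$ fixed at $x^j$ has optimal value $f^j$. With $x$ fixed at $x^l$, $l\in S$, it is infeasible. The intermediate conclusions of the proof in [6] are thus recovered as well.

**Remark 2.2.** The hypothesis of Theorem 2.1 is strictly weaker than that of [6], and it cannot simply be dropped. Take $x\in\{0,1\}$, $Y=\mathbb R$, $f=x+y^2$, $g\equiv-1$, $x^l=l$, and $\lambda^l=0$. The objective cuts are $x+(y^l)^2\le\alpha$, and (9) reads

$$
2|y^l|\,|y^j-y^l|\le\tau\,(y^j-y^l)^2 .
$$

Let $0<\varepsilon<1$. For $(y^0,y^1)=(\varepsilon,0)$, the assumptions hold at the minimizer $j=0$ but fail at $j=1$. For $(y^0,y^1)=(0,\varepsilon)$, they fail at the minimizer $j=0$, and the master problem has value $\varepsilon^2$ while $f^*=0$.

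### 2.2 Finiteness of the inexact OA algorithm

The algorithm of [6] uses only the cuts of the assignments visited so far, whose indices we collect in a set $V$.

**Algorithm 2.1 (Inexact OA).**

*Initialization.* Choose a first assignment, and set $V=\emptyset$ and $\mathrm{UBD}=+\infty$.

REPEAT

1. For the current assignment $x^l$, solve $\mathrm{NLP}(x^l)$ or $\mathrm{NLPF}(x^l)$ inexactly, as in Section 1, and add $l$ to $V$.
2. If $l\in T$ and $f^l<\mathrm{UBD}$, record $(x^l,y^l)$ and set $\mathrm{UBD}=f^l$.
3. Form the relaxed master problem by keeping the cuts with index in $V$ and adding $\alpha<\mathrm{UBD}$. If it is feasible, take the next assignment from one of its feasible points.

UNTIL the relaxed master problem is infeasible.

In [6] the point in Step 3 is an optimal one. The proof needs only its feasibility.

**Theorem 2.2.** *Under the standing conditions, Algorithm 2.1 stops after at most $|T|+|S|$ iterations. If $P$ is infeasible, it stops with $\mathrm{UBD}=+\infty$. If the hypotheses of Theorem 2.1 hold, it stops with $\mathrm{UBD}=f^*$, and the last recorded point solves $\mathcal P$.*

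**Proof.** By Part II, a feasible point of the relaxed master problem with $x=x^l$, $l\in V$, would have $l\in T$ and $\alpha\ge f^l\ge\mathrm{UBD}$, which is excluded. Hence no assignment is repeated. If $P$ is infeasible, then $T=\emptyset$ and $\mathrm{UBD}$ never changes.

Under the hypotheses of Theorem 2.1, the point $(x^j,y^j,f^*)$ satisfies every cut, by Part I. At termination it must therefore violate $\alpha<\mathrm{UBD}$, so $\mathrm{UBD}\le f^*$. A finite $\mathrm{UBD}$ is the value $f^l\ge f^*$ of the last recorded point, and equality follows. ∎

## 3 Inexact generalized Benders decomposition

### 3.1 Equivalence of the perturbed problem and the GBD master problem

The master problem $\mathcal P^{\mathrm{GBD}}$ of [6] minimizes $\alpha$ over $x\in X\cap\mathbb Z^{n_d}$, $\alpha\in\mathbb R$, subject to

$$
f^l+\Big(\nabla_xf^l+\sum_i\lambda_i^l\nabla_xg_i^l\Big)^{\!\top}(x-x^l)\le\alpha,\qquad l\in T, \tag{12}
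$$

$$
\sum_i\mu_i^l\big[g_i^l+(\nabla_xg_i^l)^\top(x-x^l)\big]+w^lu^l-\sum_i z_i^l\le0,\qquad l\in S. \tag{13}
$$

**Theorem 3.1.** *Under the hypotheses of Theorem 2.1, the point $(x^j,f^j)$ solves $\mathcal P^{\mathrm{GBD}}$. In particular, the optimal values of $\mathcal P^{\mathrm{GBD}}$ and $\mathcal P$ coincide.*

**Proof.** Form the weighted sums of Part II without fixing $x$. The variable $y$ still cancels. Since $\lambda_i^lt_i^l=\lambda_i^lg_i^l$ and $\sum_i\mu_i^la_i^l=\sum_iz_i^l-w^lu^l$, the sums are exactly (12) and (13). The weights are nonnegative, so $(x^j,f^j)$ is feasible by Part I. Part II used only these sums, so every feasible point has $\alpha\ge f^*$. ∎

### 3.2 Finiteness of the inexact GBD algorithm

Inexact GBD is Algorithm 2.1 with the cuts (12) and (13) in Step 3.

**Theorem 3.2.** *The statements of Theorem 2.2 hold for inexact GBD, under the same respective hypotheses.*

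**Proof.** The proof of Theorem 2.2 uses only the conclusions of Parts I and II. Both have just been established for (12) and (13), with the variable $y$ deleted. ∎

## 4 Conclusions and final remarks

The equivalence and finiteness theorems of Li and Vicente [6, Theorems 2.1, 2.2, 3.1, and 3.2] all reduce to two independent facts. Convexity and the residual bounds keep one best point feasible. The form of the corrections, whatever their size, prevents any assignment from doing better in the master problem than in its subproblem.

Imposing the bounds at a single minimizer divides their number by $|T|$. This does not make them a practical stopping test, since they still involve every subproblem and the minimizer is not known in advance. As in [6], the conclusions concern the perturbed problem $\mathcal P$, and they rely on feasible approximate solutions and an exact classification of the subproblems.
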